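\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}

\title{How narrow is narrow enough: equipartition in the exact posterior of Bayesian parallel branching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinitely wide Bayesian network with parallel branches weights its branches according to the prior, whatever the task. The equipartition theorem of \citet{zs} describes the opposite limit: for a narrow student and an infinitely wide teacher, the teacher's branch readout norms solve the saddle point equations of kernel renormalization. For nonlinear branches these equations are themselves conjectural. We prove equipartition for the exact posterior, with non-asymptotic bounds, for linear and nonlinear branches and for teachers of every width. For linear branches with arbitrary kernels we find a necessary and sufficient condition. When the branches are well separated, the error at width $N\le P$ with $P$ examples has the sharp order $P^{-1/2}+N/P$. For well separated Lipschitz branches, such as those of a ReLU residual network, equipartition holds throughout the window $1\ll N\ll P$, provided the temperature is positive or the linear branches are nondegenerate. Neither end of the window can be removed. The proof does not assume kernel renormalization.
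\end{abstract}

\section{Introduction}
Width decides how far a Bayesian network can move from its prior. \citet{zs} studied this in the Bayesian Parallel Branching Neural Network (BPB-NN), a sum of $L$ one-hidden-layer branches of width $N$ trained on $P$ examples. The order parameters are the squared readout norms $u_l=|a_l|^2/N$. Their equipartition theorem concerns a teacher with hidden variance $\sigma_t^2$, readout variances $\beta_l^2$ and width $N_t\to\infty$. It says that at zero temperature, as $\alpha=P/N\to\infty$, the saddle point equations have the solution $u_l=\sigma_t^2\beta_l^2/\sigma_w^2$.

This statement leaves open whether the posterior is near that solution, and how narrow the student must be. Its derivation replaces the rank-one matrix $YY^\top$ of labels by its expectation, so it verifies the equations only on average. For nonlinear branches, the link between the equations and the network is stated there as a conjecture. We work with the posterior itself and address all of these points.

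\paragraph{Contributions:}
\begin{enumerate}
\item We bound the posterior distance between the student's and the teacher's readout norms at finite $N$, $P$ and $N_t$, for fixed data and Lipschitz branches (Theorem~\ref{thm:main}).
\item For linear branches we characterize exactly when equipartition holds, with no assumption on the kernels and at every temperature including zero. For well separated branches we determine the order of the error at all widths (Corollary~\ref{cor:linear}).
\item For nonlinear branches we prove equipartition when $1\ll N\ll P$, uniformly in the teacher's width (Corollary~\ref{cor:window}). It can fail at every fixed $N$, even though $\alpha\to\infty$ (Proposition~\ref{prop:fixed}).
\item We verify the hypotheses for the two student-teacher models of \citet{zs}: the graph network on a contextual stochastic block model, and the ReLU residual-MLP (Section~\ref{sec:examples}).
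\end{enumerate}

\section{Related works}
\paragraph{Kernel renormalization:} The method was introduced for linear networks by \citet{li}. Exact finite-width formulas for such networks are due to \citet{hanin} and \citet{bassetti}; in particular it is known that their outputs are mixtures of Gaussians. For nonlinear networks the method is an approximation \citep{pacelli,baglionia}. \citet{baglionib} find, by sampling and replica calculations, that it breaks down at large $\alpha$ on several tasks, including teachers with few units, because some student units acquire very large readouts. Our theorem covers teachers with few units, and our order parameter counts all student units.

\paragraph{Gaussian equivalence:} \citet{camilli} prove a conjecture of \citet{cui} by reducing the mutual information of a nonlinear network to that of a generalized linear model. They assume Gaussian inputs, smooth odd activations and a student prior equal to the teacher's law, and their error vanishes when $P\ll N^{3/2}$, with $N$ the smallest layer width. Equipartition is a question about a mismatched prior. Our bounds also allow fixed data, ReLU units and arbitrarily slowly growing $N$.

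\paragraph{Variance components:} With linear branches, learning $u$ is a variance component problem. Consistent roots of the likelihood equations go back to \citet{miller} and \citet{jiang}, whose identifiability conditions use information matrices like our $G$. \citet{dicker} give finite-sample bounds for two components. \citet{castruccio} obtains posterior normality for Gaussian fields under a condition excluding distant near-maximizers. In our problem the prior sharpens with $N$ and competes with the data, and nonlinear branches make the likelihood non-Gaussian.

\paragraph{Methods:} We combine a test with a lower bound on the evidence, following \citet{schwartz} and \citet{ggv}, in an entropy form like that of \citet{tzhang}. The test uses the quadratic statistics of \citet{rao}. The evidence bound uses Gaussian Stein kernels \citep{chatterjee}, their relation to Fisher information \citep{nps}, and the Wasserstein continuity of entropy for smoothed laws \citep{pw}. The scale $P/N$ in that bound is familiar from the central limit theorem of \citet{cfp}.

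\section{BPB-NN}
\subsection{Parallel branching architecture}
The training inputs are fixed. Branch $l\in\{0,\dots,L-1\}$ is specified by a Lipschitz map $\phi_l:\R^{N_0}\to\R^P$, which sends the weights of one hidden unit to its outputs on the training set. The student has width $N\ge2$ and output
\begin{equation}
f=\sum_{l}\frac1{\sqrt N}\sum_{i=1}^N a_{li}\,\phi_l(w_{li}),\qquad w_{li}\sim\cN(0,I),\quad a_{li}\sim\cN(0,\sigma_w^2),
\end{equation}
with all weights independent under the prior. The hidden variance and the factor $L^{-1/2}$ are absorbed into $\phi_l$. A branch is \emph{linear} if $\phi_l$ is a linear map.

For example, let $X$ be the feature matrix and $A$ the normalized adjacency matrix of a graph. The graph convolution network (BPB-GCN) has $\phi_l(w)=\sigma_wA^lXw/\sqrt{LN_0}$, restricted to the training nodes. The residual-MLP has $\phi_0(w)=\sigma_wXw/\sqrt{2N_0}$ and $\phi_1=\mathrm{ReLU}\circ\phi_0$.

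\subsection{Bayesian regression from a teacher}
At temperature $T\ge0$ the student models the labels as $f+\sqrt T\xi$ with $\xi\sim\cN(0,I)$. We write $\langle\cdot\rangle$ for the posterior average. At $T=0$ this means conditioning on $f=Y$. The actual labels come from a teacher of width $N_t$:
\begin{equation}\label{eq:teacher}
Y=\sum_l\sqrt{u_l^*}\sum_{i=1}^{N_t}r^*_{li}\,\phi_l(w^*_{li})+\sqrt T\,\xi^*,\qquad |r_l^*|=1 .
\end{equation}
The teacher's readouts are fixed, and have been split into a size $u_l^*$ and a direction $r_l^*$. The expectation $\E$ is over the independent standard Gaussian vectors $w^*_{li}$ and $\xi^*$. For linear or ReLU branches, a teacher with hidden variance $\sigma_t^2$ and readouts $a_l^*$ has this form with
\[
u_l^*=\frac{\sigma_t^2}{\sigma_w^2}\,\frac{|a^*_l|^2}{N_t}.
\]
For Gaussian readouts of variance $\beta_l^2$ this tends to the value $\sigma_t^2\beta_l^2/\sigma_w^2$ of \citet{zs}.

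Put $\bar r_l=\sum_i r_{li}^*$, $m_l=\E\phi_l(w)$ and $K_l=\Cov\phi_l(w)$. The labels have mean and covariance
\[
m_*=\sum_l\bar r_l\sqrt{u_l^*}\,m_l,\qquad K_*=TI+\sum_lu_l^*K_l .
\]
By $N_t=\infty$ we mean the central limit of Eq.~\ref{eq:teacher}, namely $Y\sim\cN(m_*,K_*)$ for given numbers $\bar r_l$. We assume $K_*$ is invertible. If all branches are linear this loses nothing, because all outputs lie in the range of $K_*$ and we can work there.

\subsection{Order parameters and branch information}
The order parameters are $u_l=|a_l|^2/N$. We measure their error by
\begin{equation}
x_l=\frac{u_l}{u_l^*}-1,\qquad \Delta=\E\big\langle\min(1,|x|^2)\big\rangle .
\end{equation}
\emph{Equipartition} holds along a sequence of problems if $\Delta\to0$. Define
\begin{equation}
M_l=u_l^*K_*^{-1/2}K_lK_*^{-1/2},\qquad G_{lk}=\Tr(M_lM_k),\qquad \gamma=\lambda_{\min}(G).
\end{equation}
Write $M(x)=\sum_lx_lM_l$ and $\|x\|_G^2=x^\top Gx=\|M(x)\|_F^2$. Since $M_l\succeq0$ and $\sum_lM_l\preceq I$, we have $\|M(x)\|\le|x|$ and $G\preceq PI$. One can think of $\gamma\in[0,P]$ as the number of examples that help to tell the branches apart. The prior enters through
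\begin{equation}
\Gamma=G+NI,\qquad\lambda=\gamma+N,\qquad b_l=1-\frac{u_l^*}{\sigma_w^2},\qquad B=N^2\,b^\top\Gamma^{-1}b .
\end{equation}
The vector $b$ is the mismatch between teacher and prior, and
\begin{equation}\label{eq:B}
\frac{N^2|b|^2}{P+N}\le B\le\frac{N^2|b|^2}{\lambda}.
\end{equation}
Finally let
\[
F_l=\sqrt{u_l^*}\,K_*^{-1/2}(\phi_l-m_l),\qquad \nu_l=\sqrt{u_l^*}\,K_*^{-1/2}m_l,\qquad \ell=\log\big(e+\max_l|\nu_l|\big).
\]
We assume throughout that, for some $\kappa\ge1$ and $\theta\in(0,1]$:
\begin{itemize}
\item[(A1)] Every $F_l$ is $\kappa$-Lipschitz.
\item[(A2)] $TI+\sum_{l\text{ linear}}u_l^*K_l\succeq\theta K_*$.
\item[(A3)] $\kappa^{-1}\le u_l^*/\sigma_w^2\le\kappa$ for all $l$. On nonlinear branches $|\bar r_l|\le\kappa$ and, if $N_t<\infty$, $\sum_i(r_{li}^*)^4\le\kappa/N_t$.
\end{itemize}
If all branches are linear, (A1) and (A2) hold automatically and we take $\theta=1$. Gaussian teacher readouts satisfy the last two conditions in (A3) with probability $1-O(L/\kappa)$ at every width, since $\bar r_l^2$ has mean $1$ and $\sum_i(r^*_{li})^4$ has mean $3/(N_t+2)$.

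Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L$ and $\kappa$ and may change from line to line.

\section{The narrow width limit}
\subsection{The equipartition theorem for the exact posterior}

\begin{theorem}\label{thm:main}
Consider any one of the following cases.
\begin{itemize}
\item[(i)] All branches are linear, $N_t\le\infty$ is arbitrary, and $D=1$.
\item[(ii)] $N\ge C$, $N_t\le\infty$ is arbitrary, and $D=\theta^{-2}\,(P/N+P/N_t+\ell)$.
\item[(iii)] $N_t\le N$, and $D=\theta^{-1}N\log(2+P/N)+\ell$.
\end{itemize}
Then
\begin{equation}\label{eq:upper}
\Delta\le C\,\frac{D+B}{\lambda}.
\end{equation}
If the right side tends to zero with $L,\kappa$ fixed, then also $\langle u_l\rangle/u_l^*\to1$ in probability. In cases (i) and (ii) there are converse bounds
\begin{equation}\label{eq:lower}
\theta^2B\le C\big(D+N|b|\sqrt\Delta\big),\qquad \Delta\ge\lambda^{-1}e^{-C(D+B)} .
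\end{equation}
In case (ii) the labels may instead have any law whose relative entropy $\chi$ with respect to $\cN(m_*,K_*)$ is finite, provided the term $\theta^{-2}P/N_t$ in $D$ is replaced by $\chi/\theta$.
\end{theorem}

We prove the theorem in the whitened coordinates $z=K_*^{-1/2}(Y-m_*)$. Let $q$ be the true density of $z$. Let $p_x$ be its density under the student's model, conditionally on $x\in(-1,\infty)^L$. This density exists and is positive by (A2). The prior of each $u_l$ is a Gamma law, so $x$ has prior density $\pi_0e^{-U(x)}$, where
\begin{equation}\label{eq:U}
U(x)=\Big(\frac N2-1\Big)J(x)+\sum_lx_l-\frac N2\,b\cdot x,\qquad J(x)=\sum_l\big(x_l-\log(1+x_l)\big).
\end{equation}
Stirling's formula gives $|\log\pi_0|\le CN$. The posterior density of $x$ is exactly
\[
e^{-U(x)}p_x(z)/Z(z),\qquad Z(z)=\int e^{-U(x)}p_x(z)\,dx .
\]
We also use the bounded coordinate $y=x/(1+|x|)$, which satisfies $|y|^2\le\min(1,|x|^2)\le4|y|^2$. The following three estimates are proved in Appendix~\ref{app:theory}.

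\begin{lemma}[Evidence]\label{lem:evidence}
Let $\cE=\E\log(q/Z)$. In cases (i) and (ii), for every $\delta\in\R^L$ with $|\delta|\le1/4$,
\[
\cE\le\tfrac12\log\det\Gamma+CD+C\theta^{-2}\|\delta\|_\Gamma^2-\tfrac N2\,b\cdot\delta .
\]
In case (iii) this holds with $\delta=0$.
\end{lemma}

\begin{lemma}[Test]\label{lem:test}
There is a function $\Xi(z)\ge0$ with $\E\,\Xi\le CD$ such that, for all $x$,
\[
\int e^{-\Xi(z)}p_x(z)\,dz\le Ce^{-c\|y\|_G^2}.
\]
\end{lemma}

\begin{lemma}[Prior]\label{lem:prior}
For all $x$, $\ U(x)\ge c\,(N|y|^2+|x|)-CN|b\cdot y|-C$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Lambda=\|y\|_\Gamma^2+|x|$. With $c$ from Lemma~\ref{lem:test}, Lemma~\ref{lem:prior} gives constants $c_1,C_1$ such that
\[
U+c\|y\|_G^2\ge2c_1\Lambda-C_1N|b\cdot y|-C .
\]
For $t\ge0$ define
\[
V_t=c_1\Lambda-C_1N|b\cdot y|-t\lambda|y|^2,\qquad Z_t(z)=\int e^{V_t-U}p_x(z)\,dx .
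\]
We apply Lemma~\ref{lem:test} and then change variables. The Jacobian is $dx=(1+|x|)^{L+1}dy$, and $(1+|x|)^{L+1}e^{-c_1|x|}\le C$. Hence
\[
\int e^{-\Xi}Z_t\,dz\le C\int e^{-c_1\Lambda-t\lambda|y|^2}dx\le C\int_{\R^L}e^{-c_1\|y\|_\Gamma^2-t\lambda|y|^2}dy\le\frac{C}{\sqrt{(1+t)\det\Gamma}} .
\]
The last step uses that $\lambda$ is an eigenvalue of $\Gamma$. Now write
\[
\log\langle e^{V_t}\rangle=\log\frac qZ+\Xi+\log\frac{e^{-\Xi}Z_t}{q}.
\]
By Jensen's inequality, the last term has expectation at most $\log\int e^{-\Xi}Z_t\,dz$. The determinant cancels against the one in Lemma~\ref{lem:evidence}, and we obtain
\begin{equation}\label{eq:master}
\E\log\langle e^{V_t}\rangle\le CD-\tfrac12\log(1+t)+C\theta^{-2}\|\delta\|_\Gamma^2-\tfrac N2\,b\cdot\delta .
\end{equation}
Each claim follows from a choice of $t$ and $\delta$. We will use the Cauchy--Schwarz bound $N|b\cdot y|\le\sqrt B\,\|y\|_\Gamma$, which implies
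\begin{equation}\label{eq:V0}
V_0\ge\tfrac12c_1\Lambda-CB .
\end{equation}

\emph{Upper bound.} Take $t=0$ and $\delta=0$. Then
\begin{equation}\label{eq:expmoment}
\E\log\langle e^{c_1\Lambda/2}\rangle\le C(D+B).
\end{equation}
Since $\Lambda\ge\lambda|y|^2$, Jensen's inequality gives Eq.~\ref{eq:upper}. For the posterior mean, note that
\[
\langle|x|\rangle\le\langle\min(1,|x|)\rangle+Ce^{-c_1\lambda/8}\langle e^{c_1\Lambda/2}\rangle .
\]
Suppose $(D+B)/\lambda\to0$. Then $\lambda\to\infty$ because $D\ge1$. The nonnegative variable $\log\langle e^{c_1\Lambda/2}\rangle$ is $o(\lambda)$ in probability by Eq.~\ref{eq:expmoment}. So both terms tend to zero in probability.

\emph{First converse.} Take $t=0$ and $\delta=c_2\theta^2N\Gamma^{-1}b$. Then $|\delta|\le c_2|b|$, $\|\delta\|_\Gamma^2=c_2^2\theta^4B$ and $Nb\cdot\delta=c_2\theta^2B$. For a small constant $c_2$, this $\delta$ is admissible and the right side of Eq.~\ref{eq:master} is at most $CD-c_2\theta^2B/4$. The left side is at least $\E\langle V_0\rangle\ge-C_1N|b|\sqrt\Delta$.

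\emph{Second converse.} The posterior has a density, so $\Delta>0$. Take $\delta=0$ and $t=1/(\lambda\Delta)$. By Eq.~\ref{eq:V0}, the left side of Eq.~\ref{eq:master} is at least $-CB-1$. Thus $\log(1+t)\le C(D+B)$.
\end{proof}

The proof never approximates the likelihood of an arbitrary student. Lemma~\ref{lem:evidence} needs only one good set of readouts. Lemma~\ref{lem:test} uses only second moments and Gaussian concentration, so it applies however unevenly the readout norm is shared among the units.

\subsection{The transition from narrow to wide}
For linear branches the theorem gives a complete criterion.

\begin{corollary}\label{cor:linear}
Suppose all branches are linear, and let $R=(1+B)/\lambda$. For all kernels, all $T\ge0$, all $N\ge2$ and all $N_t$,
\[
cR^2\le\Delta\le CR .
\]
Hence equipartition holds if and only if $R\to0$. If $\gamma\ge c_0P$, then, with constants that also depend on $c_0$,
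\begin{equation}\label{eq:rate}
\Delta\asymp\frac1{P+N}+\frac{|b|^2}{(1+\alpha)^2}.
\end{equation}
\end{corollary}

\begin{proof}
The upper bounds follow from Eqs.~\ref{eq:B} and~\ref{eq:upper}. If $B$ exceeds a large constant, the first converse gives $\Delta\ge cB^2/(N^2|b|^2)$. This is at least $cR^2$, and by Eq.~\ref{eq:B} it is also at least $c(1+B)/(P+N)$. If $B$ is below that constant, the second converse gives $\Delta\ge c/\lambda$, which implies the same two bounds. One more use of Eq.~\ref{eq:B} gives the lower bound in Eq.~\ref{eq:rate}.
\end{proof}

In particular $\gamma/N\to\infty$ is sufficient. It is also necessary when $|b\cdot e|$ stays away from zero for a unit eigenvector $e$ of $G$ with eigenvalue $\gamma$, because $R\ge(b\cdot e)^2N^2/\lambda^2$. So the ratio that defines the narrow regime is $\gamma/N$, and $\alpha\to\infty$ alone is not enough. For instance, on a graph without edges all the $K_l$ coincide and $\gamma=0$ when $L\ge2$.

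For nonlinear branches we obtain a window of widths.

\begin{corollary}\label{cor:window}
Suppose $\gamma\ge c_0P$, $\theta\ge c_0$ and $\ell\le c_0^{-1}\log P$. Constants may depend on $c_0$.
\begin{itemize}
\item[(a)] For $N\le P$ and every teacher width $1\le N_t\le\infty$,
\[
\Delta\le C\Big(\frac1N+\frac{\log(2+\alpha)}{\alpha}\Big).
\]
If $N_t\le N$, the first term can be dropped. If $N_t\ge N$, the second can be replaced by $\alpha^{-2}$.
\item[(b)] If $P,N,N_t\to\infty$ and $|b|\ge c_0$, then equipartition holds if and only if $\alpha\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $B/\lambda\le C\alpha^{-2}$. For $N_t\le N$, use case (iii) and $\log P\le N\log(1+P/N)$. For $N_t\ge N$, use case (ii) and $(\log P)/P\le CP^{-2/3}\le C(1/N+\alpha^{-2})$; the claim is trivial when $N<C$. This proves (a) and the sufficiency in (b). For the necessity, case (ii) has $D=o(P)$. Dividing the first converse by $P+N$ and using Eq.~\ref{eq:B} gives $(1+\alpha)^{-2}\le o(1)+C\sqrt\Delta$.
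\end{proof}

\subsection{The saddle point equations}
The saddle point equations of \citet{zs} are the stationarity conditions of
\[
H(u)=\frac N2\sum_l\Big(\frac{u_l}{\sigma_w^2}-\log u_l\Big)+\frac12Y^\top K(u)^{-1}Y+\frac12\log\det K(u),\qquad K(u)=TI+\sum_lu_lK_l .
\]
Under the condition of Corollary~\ref{cor:linear}, their existence statement holds for the realized labels. We record this for completeness. The argument is the classical one for consistent roots \citep{miller}, with the prior included.

\begin{proposition}\label{prop:saddle}
Let the $K_l$ be any positive semidefinite matrices, let $Y\sim\cN(0,K_*)$, and suppose $R=(1+B)/\lambda\to0$. With probability tending to one, $H$ has a local minimizer with $|x|=O_{\mathbb P}(\sqrt R)$.
\end{proposition}

\begin{proof}
Let $|x|\le1/(2L)$ and $Q(S)=z^\top Sz-\Tr S$. Then
\[
2H(u)-2H(u^*)=N\big(J(x)-b\cdot x\big)+\Tr h(M(x))+\sum_{k\ge1}(-1)^kQ(M(x)^k),
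\]
where $h(t)=\log(1+t)+(1+t)^{-1}-1$. On this ball $J(x)\ge|x|^2/3$, and $h(t)\ge2t^2/9$ for $|t|\le1/2$.

Expand the first factor of $M(x)^k$ in a $\Gamma$-orthonormal basis, and the other factors in the standard basis. This gives $L^k$ fixed matrices of Frobenius norm at most $1$, with coefficients of size at most $\|x\|_\Gamma(2L)^{1-k}$. Since $\E|Q(S)|\le\sqrt2\|S\|_F$, the series is bounded on the whole ball by $\zeta\|x\|_\Gamma$, for a random variable $\zeta\ge0$ with $\E\zeta\le2\sqrt2L$. Therefore
\[
2H(u)-2H(u^*)\ge\tfrac29\|x\|_\Gamma^2-(\sqrt B+\zeta)\|x\|_\Gamma .
\]
This is positive on the boundary of the ellipsoid $\|x\|_\Gamma\le5(\sqrt B+\zeta+1)$. The ellipsoid has Euclidean radius $O_{\mathbb P}(\sqrt R)$, so it lies in the ball with probability tending to one. Then $H$ has a local minimum in its interior.
\end{proof}

\subsection{Students that are too narrow}
For nonlinear branches, the saddle point can give the wrong answer at fixed width. In the following example Proposition~\ref{prop:saddle} applies, but the posterior lies elsewhere.

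\begin{proposition}\label{prop:fixed}
Let $L=1$, $N_t=\infty$ and $\phi(w)=(\tanh w_\mu)_{\mu\le P}$, which corresponds to orthogonal inputs. Fix $u^*$ and $\sigma_w$. For every $N$ there is a $T>0$ such that the posterior probability of $\{u\le2u^*\}$ tends to zero almost surely as $P\to\infty$.
\end{proposition}

\begin{proof}
The labels are i.i.d.\ $\cN(0,u^*\E\tanh^2w_1+T)$. Given $a$, the student also treats them as i.i.d., with the density $\rho_a$ of $f_1+\sqrt T\xi_1$. The support of $f_1$ is the interval $[-|a|_1/\sqrt N,\,|a|_1/\sqrt N]$. If $u\le2u^*$, then $|f_1|\le s_0:=\sqrt{2Nu^*}$, so
\[
\log\big(\sqrt{2\pi T}\,\rho_a(t)\big)\le-(|t|-s_0)_+^2/(2T).
\]
There is a $\beta>0$ with $\E(|Y_1|-s_0)_+^2\ge\beta$ for all $T\le1$. Choose $s_1,h>0$ with $\E((|Y_1|-s_1)_++h)^2\le\beta/2$ for all $T\le1$.

Let $\mathcal A$ be a compact set of readouts, of positive prior mass, on which $|a|_1>s_1\sqrt N$. The function $(a,t)\mapsto\mathbb P(|f_1-t|<h)$ is positive on $\mathcal A\times[-s_1,s_1]$, and it is lower semicontinuous by Fatou's lemma. So it is at least some $\eta>0$ that does not depend on $T$. For $a\in\mathcal A$ and all real $t$ it follows that
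\[
\log\big(\sqrt{2\pi T}\,\rho_a(t)\big)\ge\log\eta-\big((|t|-s_1)_++h\big)^2/(2T).
\]
By the law of large numbers, the posterior odds of $\{u\le2u^*\}$ against $\mathcal A$ are at most $\exp(-P[\beta/(4T)+\log\eta-o(1)])$. This tends to zero when $T$ is small.
\end{proof}

Here $K_*$ is a multiple of the identity, so all hypotheses of Corollary~\ref{cor:window} hold with constants independent of $P$. Thus the condition $N\to\infty$ cannot be omitted for wide nonlinear teachers. The same example shows that (A2) cannot simply be deleted. At $T=0$, interpolation forces $Nu\ge\max_\mu Y_\mu^2\asymp\log P$, so $u\to\infty$ whenever $N=o(\log P)$.

\section{BPB-GCN and residual-MLP}\label{sec:examples}
We now check the hypotheses in the two synthetic models of \citet{zs}. In this section $L$, $u^*$ and $\sigma_w$ are fixed, $0\le T\le1$, and constants may depend on all fixed parameters. The proofs are in Appendix~\ref{app:examples}.

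\paragraph{Contextual stochastic block model:} The graph has $n$ nodes in two equal blocks. Edges appear independently with probability $c_{in}/n$ within blocks and $c_{out}/n$ between them, for fixed $c_{in},c_{out}>0$. The matrix $A$ is the symmetrically degree-normalized adjacency matrix after self-loops are added. The features are $X=X_0+X_1\in\R^{n\times N_0}$ with $N_0\asymp n$. Here $X_0$ has i.i.d.\ standard Gaussian entries, independent of the graph, and the block signal $X_1$ has rank one and norm $O(\sqrt{N_0})$. The training set is an independent uniform subset of size $P\asymp n$.

\begin{proposition}\label{prop:gcn}
For the BPB-GCN on this model, $\gamma\ge cP$ with probability tending to one.
\end{proposition}

So the sharp rate in Eq.~\ref{eq:rate} holds for this network at zero temperature, for every student width $N\ge2$ and every teacher width.

\paragraph{Residual-MLP:} Let $X\in\R^{P\times N_0}$ have i.i.d.\ standard Gaussian entries, with $P/N_0\to\varrho\in(0,\infty)$.

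\begin{proposition}\label{prop:mlp}
With probability tending to one, $cI\preceq K_*-TI\preceq CI$, (A1) holds with $\kappa=O(1)$, $\ell=O(\log P)$ and $\gamma\ge cP$. Moreover (A2) holds with $\theta=cT$ if $T>0$, and with $\theta=c$ for all $T\in[0,1]$ if $\varrho<1$.
\end{proposition}

Hence Corollary~\ref{cor:window} applies to the ReLU residual-MLP at any fixed $T\in(0,1]$, and at $T=0$ when $\varrho<1$.

For any $\varrho$ we can also treat \emph{noiseless} labels from an infinitely wide teacher, learned at a small positive temperature. Then $Y\sim\cN(m_*,K_*-TI)$, so $\chi\le CPT^2$ by the formula for the relative entropy of Gaussians. The last sentence of Theorem~\ref{thm:main} gives
\[
\Delta\le C\Big(T+\frac1{T^2}\Big(\frac1N+\frac{\log P}P\Big)+\frac1{\alpha^2}\Big).
\]
This tends to zero if $1\ll N\ll P$ and $T\to0$ slowly enough.

\section{Discussion}
Width has two effects on equipartition. The prior on $u$ has strength $N$, and the data must overcome it with their information $\gamma$. A nonlinear student also needs enough units to reproduce the law of the teacher's output. It can copy a teacher that is no wider than itself, and it can match a wider teacher through the central limit theorem. A linear student reproduces that law at any width, so only the first effect remains.

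\paragraph{Limitations:} We do not know whether the rates in Corollary~\ref{cor:window}(a) are optimal. Constants depend on $L$ and $\kappa$, and for standard nonlinear units a bounded $\kappa$ restricts us to $P=O(N_0)$. At exactly zero temperature, (A2) requires nondegenerate linear branches, so the residual-MLP with $\varrho\ge1$ is covered only in the limit $T\to0$. The constant in Proposition~\ref{prop:gcn} is far too small for numerical use. Our results concern readout norms, and do not show that the test bias is monotone in the width.

\section{Conclusion}
Equipartition is a property of the exact posterior of a branching network, and it does not require an infinitely wide teacher. For linear branches it holds precisely when $(1+B)/(\gamma+N)\to0$. For well separated nonlinear branches satisfying (A1)--(A3), it holds for all widths $1\ll N\ll P$ and can fail on either side of this window.

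\appendix
\section{Details on the theory}\label{app:theory}
\subsection{Notation and standard inequalities}
Let $g$ be the density of $\cN(0,I_P)$. Rescale the student's readouts to $r_l=a_l/\sqrt{Nu_l^*}$, so that $|r_l|^2=1+x_l$. Given $r$, the student's model for the whitened labels is
\begin{equation}\label{eq:z}
z=\nu(r)+\sum_{l,i}r_{li}F_l(w_{li})+\sqrt T\,K_*^{-1/2}\xi,\qquad \nu(r)=\sum_l(\one^\top r_l-\bar r_l)\,\nu_l .
\end{equation}
We call its density $p_r$. We use the following properties.
\begin{itemize}
\item The mean is $\nu(r)$ and the covariance is $I+M(x)$.
\item The map $(w,\xi)\mapsto z$ has squared Lipschitz constant at most $1+\kappa^2\sum_l|r_l|^2\le C(1+|x|)$.
\item The linear branches and the noise together form a Gaussian vector, independent of the nonlinear branches. Its covariance is $S_x=TK_*^{-1}+\sum_{l\text{ linear}}(1+x_l)M_l$. By (A2), $S_x\succeq(\theta/2)I$ whenever $\min_lx_l\ge-1/2$.
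\item The density $p_x$ is the average of $p_r$ over $r_l=\sqrt{1+x_l}\,\omega_l$, with the $\omega_l$ independent and uniform on the unit sphere.
\end{itemize}
Eq.~\ref{eq:z} makes sense at any width. A finite teacher has $q=p_{r^*}$, with $x=0$ and $\nu(r^*)=0$. An infinite teacher, or one with only linear branches, has $q=g$.

We need three published results.

\paragraph{Gaussian covariance identity} \citep[see][]{chatterjee}. If $h_1,h_2$ are Lipschitz and $w,w'$ are independent standard Gaussian vectors, then
\begin{equation}\label{eq:cov}
\Cov(h_1(w),h_2(w))=\int_0^1\E\,\nabla h_1\big(sw+\sqrt{1-s^2}\,w'\big)\cdot\nabla h_2(w)\,ds .
\end{equation}

\paragraph{Transport and log-Sobolev inequalities} \citep{talagrand,gross}. With $\cI(p)=\int|\nabla\log(p/g)|^2p$ and $W_2$ the quadratic Wasserstein distance,
\begin{equation}\label{eq:lsi}
W_2(p,g)^2\le2\,\KL(p\|g)\le\cI(p).
\end{equation}

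\paragraph{Hanson--Wright inequality} \citep[Theorem 2.3 of the arXiv version, combined with Gaussian concentration]{adamczak}. Let $v$ be a centered random vector that is a $\sqrt\eta$-Lipschitz function of a standard Gaussian vector. Let $S$ be symmetric and $Q=v^\top Sv-\E v^\top Sv$. Then, with absolute constants,
\begin{equation}\label{eq:hw}
\mathbb P(|Q|\ge t)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\eta^2\|S\|_F^2},\frac t{\eta\|S\|}\Big\}\Big).
\end{equation}
Integrating the tail gives the usual moment generating form
\begin{equation}\label{eq:mgf}
\log\E e^{\varepsilon Q}\le C\varepsilon^2\eta^2\|S\|_F^2\qquad\text{whenever }|\varepsilon|\,\eta\|S\|\le c .
\end{equation}

\subsection{Gaussian approximation at fixed readouts}
A lower bound on the evidence requires a relative entropy with the network's law as its \emph{second} argument. This is the reverse of the direction in entropic central limit theorems.

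\begin{lemma}\label{lem:clt}
Let $r$ have any width, with $|x|\le1/2$. Then
\begin{equation}\label{eq:fisher}
\cI(p_r)\le|\nu(r)|^2+\frac2\theta\Big(\|x\|_G^2+\kappa^4P\sum_{l\text{ nonlinear}}\sum_ir_{li}^4\Big).
\end{equation}
Moreover, for every density $q$,
\begin{equation}\label{eq:reverse}
\KL(q\|p_r)\le\frac7\theta\big(\KL(q\|g)+\cI(p_r)\big).
\end{equation}
\end{lemma}

\begin{proof}
In this proof $z\sim p_r$. With $\partial F_l$ the Jacobian matrix, define
\[
\tau_l(w)=\Big(\int_0^1\E_{w'}\,\partial F_l\big(sw+\sqrt{1-s^2}\,w'\big)\,ds\Big)\partial F_l(w)^\top,\qquad \tau=TK_*^{-1}+\sum_{l,i}r_{li}^2\,\tau_l(w_{li}).
\]
Then $\|\tau_l\|\le\kappa^2$, and $\E\tau_l=M_l$ by Eq.~\ref{eq:cov}. On linear branches $\tau_l$ is constant. So $\E\tau=I+M(x)$, and independence of the units gives
\begin{equation}\label{eq:stein}
\E\|\tau-I\|_F^2\le\|x\|_G^2+\kappa^4P\sum_{l\text{ nonlinear}}\sum_ir_{li}^4 .
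\end{equation}
Let $\zeta:\R^P\to\R$ be smooth with compact support. Applying Eq.~\ref{eq:cov} to each summand in Eq.~\ref{eq:z} gives
\[
\E[(z-\nu(r))\zeta(z)]=\E[\tau\nabla\zeta(z)].
\]
Put $\theta'=\theta/2$. Since $S_x\succeq\theta'I$, we may realize $z=z_0+\sqrt{\theta'}\xi'$, where $\xi'$ is standard Gaussian and independent of $(z_0,\tau)$. In particular $p_r$ is smooth, positive and bounded. Let $\psi=\log(g/p_r)$. Integrating by parts first in $z$ and then in $\xi'$,
\[
-\E[\zeta\nabla\psi]=\E[z\zeta-\nabla\zeta]=\E[\nu(r)\zeta+(\tau-I)\nabla\zeta]=\E\Big[\Big(\nu(r)+\frac{(\tau-I)\xi'}{\sqrt{\theta'}}\Big)\zeta\Big].
\]
Thus $-\nabla\psi(z)$ is the conditional expectation, given $z$, of the vector in the last parenthesis. That vector has mean square $|\nu(r)|^2+\E\|\tau-I\|_F^2/\theta'$. Together with Eq.~\ref{eq:stein} this proves Eq.~\ref{eq:fisher}.

For the second claim, write $\chi=\KL(q\|g)$, which we may assume finite, and $\cI=\cI(p_r)$. Differentiating the Gaussian convolution gives $\nabla^2\log p_r=-I/\theta'+\Cov(z_0\mid z)/\theta'^2$. Hence $\nabla^2\psi\preceq(2/\theta)I$, and
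\[
\psi(z')\le\psi(z)+\nabla\psi(z)\cdot(z'-z)+|z'-z|^2/\theta .
\]
Average this over an optimal coupling of $z\sim p_r$ and $z'\sim q$, and let $W=W_2(p_r,q)$. Since $\E\psi(z)=-\KL(p_r\|g)\le0$,
\[
\KL(q\|p_r)=\chi+\E\psi(z')\le\chi+\sqrt{\cI}\,W+\frac{W^2}\theta\le\chi+\frac{\cI}2+\frac{3W^2}{2\theta}.
\]
By Eq.~\ref{eq:lsi} and the triangle inequality, $W^2\le2\cI+4\chi$. This proves Eq.~\ref{eq:reverse}.
\end{proof}

\subsection{The evidence: proof of Lemma~\ref{lem:evidence}}
We use twice the following consequence of Jensen's inequality. If $\bar p$ is a mixture of the densities $p_r$ and $\mathcal A$ is a set of readouts, then
\begin{equation}\label{eq:mixture}
\KL(q\|\bar p)\le-\log\mathbb P(r\in\mathcal A)+\E_r\big[\KL(q\|p_r)\mid r\in\mathcal A\big].
\end{equation}

\paragraph{Cases (i) and (ii).} Let $\chi=\KL(q\|g)$. It vanishes in case (i) and when $N_t=\infty$. For a finite teacher, Eqs.~\ref{eq:lsi} and~\ref{eq:fisher} and (A3) give $\chi\le CP/(\theta N_t)$. So $\chi/\theta+\theta^{-2}\le CD$ in all these cases, and also for a general label law. We first show that
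\begin{equation}\label{eq:px}
\KL(q\|p_x)\le CD+C\theta^{-2}\|x\|_G^2\qquad\text{for }|x|\le1/2 .
\end{equation}
In case (i) this is immediate from Lemma~\ref{lem:clt}, because $\nu(r)=0$.

In case (ii), let $s_l=\one^\top\omega_l$. Let $\mathcal A$ be the event that, on every nonlinear branch,
\[
\big|\sqrt{1+x_l}\,s_l-\bar r_l\big|\le(1+|\nu_l|)^{-1}.
\]
Linear branches have $\nu_l=0$, so $|\nu(r)|\le L$ on $\mathcal A$. The density of $s_l$ is proportional to $(1-s^2/N)_+^{(N-3)/2}$, and converges locally uniformly to the standard normal density. For $N\ge C$ it is therefore at least $c$ on $\{|s|\le2(\kappa+1)\}$. Hence $-\log\mathbb P(\mathcal A)\le C\ell$.

Next write $\omega_l=(s_l/N)\one+\sqrt{1-s_l^2/N}\,\omega_l'$, where $\omega_l'$ is uniform on the unit sphere of $\one^\perp$ and independent of $s_l$. We have $s_l^2\le N$ and $\E(\omega_{li}')^4\le3/(N^2-1)$. So $\E[\sum_ir_{li}^4\mid\mathcal A]\le C/N$. Now Eq.~\ref{eq:mixture} and Lemma~\ref{lem:clt} give Eq.~\ref{eq:px}.

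Let $\mathcal O=\{x:\|x-\delta\|_\Gamma\le1/4\}$. This ellipsoid has volume $c(\det\Gamma)^{-1/2}$ and barycenter $\delta$. It lies in $\{|x|\le1/2\}$ because $\Gamma\succeq I$. Restrict the integral defining $Z$ to $\mathcal O$ and apply Jensen's inequality:
\[
\cE\le-\log\mathrm{vol}(\mathcal O)+\frac1{\mathrm{vol}(\mathcal O)}\int_{\mathcal O}\big(U(x)+\KL(q\|p_x)\big)\,dx .
\]
On $\mathcal O$ we have $J(x)\le|x|^2$, so $U(x)\le\frac N2|x|^2+L-\frac N2b\cdot x$. Also $\|x\|_\Gamma^2\le2\|\delta\|_\Gamma^2+1$. With Eq.~\ref{eq:px}, this proves the lemma in these cases.

\paragraph{Case (iii).} Here the student can copy the teacher's readouts. Pad each $r_l^*$ with zeros to length $N$, and set $\varepsilon=\frac16\sqrt{N/(N+P)}$. Take an orthonormal basis of $\R^N$ whose first vector is $\one/\sqrt N$. In this basis, let $\mathcal A_l$ be the box centered at $r_l^*$ whose first half-side is $\varepsilon/(\sqrt N(1+|\nu_l|))$ and whose other half-sides are $\varepsilon/\sqrt N$. On $\mathcal A=\prod_l\mathcal A_l$,
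\[
|r_l-r_l^*|\le\varepsilon,\qquad|x_l|\le3\varepsilon\le\tfrac12,\qquad|\nu(r)|\le L .
\]
By (A3), the prior density of $r_l$ is at least $(c\sqrt N)^N$ on $\{|r_l|\le2\}$. So $\mathcal A_l$ has prior mass at least $(c\varepsilon)^Ne^{-\ell}$, and $-\log\mathbb P(\mathcal A)\le CD$.

Fix $r\in\mathcal A$, and give teacher and student the same hidden weights on the nonlinear branches. Conditionally on these weights, both laws are Gaussian. Their covariances $S_0$ and $S_x$ satisfy $(1-3\varepsilon)S_0\preceq S_x\preceq(1+3\varepsilon)S_0$ and $S_x\succeq(\theta/2)I$. The difference of their means has mean square
\[
|\nu(r)|^2+\sum_{l\text{ nonlinear}}|r_l-r_l^*|^2\Tr M_l\le L^2+\varepsilon^2P .
\]
The formula for the relative entropy of Gaussians and the joint convexity of relative entropy give $\KL(q\|p_r)\le C(1+\varepsilon^2P)/\theta\le CN/\theta$. By Eq.~\ref{eq:mixture}, the student's marginal density $\pi_0Z$ satisfies $\KL(q\|\pi_0Z)\le CD$. Therefore $\cE=\KL(q\|\pi_0Z)+\log\pi_0\le CD$. Since $\log\det\Gamma\ge0$, the lemma follows. \qed

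\subsection{The test: proof of Lemma~\ref{lem:test}}
Let $\Pi$ be the orthogonal projection onto the complement of $\mathrm{span}(\nu_0,\dots,\nu_{L-1})$. Define
\[
G'_{lk}=\Tr(\Pi M_l\Pi M_k),\qquad Q_l(z)=z^\top\Pi M_l\Pi z-\Tr(\Pi M_l).
\]
For $k\in\R^L$ we have $\|k\|_{G'}=\|\Pi M(k)\Pi\|_F$. Since $I-\Pi$ has rank at most $L$,
\begin{equation}\label{eq:GG}
\|k\|_G^2-\|k\|_{G'}^2\le2\|(I-\Pi)M(k)\|_F^2\le2L|k|^2 .
\end{equation}
We take $\Xi=\varepsilon\,\Xi_0$ for a small constant $\varepsilon$, where
\[
\Xi_0(z)=\sup_{|k|\le1}\Big(k\cdot Q(z)-\tfrac14\|k\|_{G'}^2\Big)\ge0 .
\]

\paragraph{Under the true law.} Let $e_j$ be an orthonormal eigenbasis of $G'$, with eigenvalues $\gamma_j$. Maximizing each coordinate separately gives
\[
\Xi_0\le\sum_j\Psi_j,\qquad\Psi_j=\min\big\{(e_j\cdot Q)^2/\gamma_j,\ |e_j\cdot Q|\big\}.
\]
If $\gamma_j=0$, then $e_j\cdot Q=0$ and we set $\Psi_j=0$. Under $g$, and under any finite teacher, $z$ is centered, has identity covariance and is a $C$-Lipschitz function of a standard Gaussian vector. The matrix $\Pi M(e_j)\Pi$ has squared Frobenius norm $\gamma_j$ and operator norm at most $1$. So Eq.~\ref{eq:hw} gives
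\[
\mathbb P(\Psi_j\ge t)\le\mathbb P\big(|e_j\cdot Q|\ge\max(\sqrt{t\gamma_j},t)\big)\le2e^{-ct}.
\]
Hence $\E\,\Xi_0\le C$ for every teacher. For a general law $q$, the entropy inequality $\E_qh\le\KL(q\|g)+\log\E_ge^h$, applied to $h=c\Psi_j/2$, gives $\E\,\Xi_0\le C(1+\chi)\le CD$.

\paragraph{Under the student's model.} Fix any $r$ with nonzero branch norms, and let $k=x/(1+|x|)^2$. Under $p_r$, the vector $\Pi z$ is centered with covariance $\Pi(I+M(x))\Pi$. Therefore
\[
\E_{p_r}[k\cdot Q]=k^\top G'x=\|y\|_{G'}^2 .
\]
Apply Eq.~\ref{eq:mgf} with $v=\Pi z$, $S=\Pi M(k)\Pi$ and $\eta=C(1+|x|)$. Our choice of $k$ ensures $\eta\|S\|\le C$ and $\eta\|S\|_F\le C\|y\|_{G'}$. So for a small constant $\varepsilon$ that does not depend on $r$,
\[
\log\E_{p_r}e^{-\varepsilon k\cdot Q}\le(-\varepsilon+C\varepsilon^2)\|y\|_{G'}^2\le-\tfrac\varepsilon2\|y\|_{G'}^2 .
\]
Since $|k|\le1$ and $\|k\|_{G'}\le\|y\|_{G'}$, we have $\Xi_0\ge k\cdot Q-\frac14\|y\|_{G'}^2$. Using Eq.~\ref{eq:GG} and $|y|\le1$,
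\[
\E_{p_r}e^{-\Xi}\le e^{-\varepsilon\|y\|_{G'}^2/4}\le Ce^{-\varepsilon\|y\|_G^2/4}.
\]
Averaging over the directions $\omega_l$ gives the same bound for $p_x$. \qed

\subsection{The prior: proof of Lemma~\ref{lem:prior}}
Eq.~\ref{eq:U} can be rewritten as
\[
U(x)=\sum_l\Big(\frac N2(1-b_l)x_l-\Big(\frac N2-1\Big)\log(1+x_l)\Big).
\]
Here $\kappa^{-1}\le1-b_l\le\kappa$, $x_l>-1$ and $N\ge2$. Hence
\[
U(x)\ge\frac N2\Big(\frac{|x|-L}\kappa-\kappa L-L\log(1+|x|)\Big).
\]
There is a constant $C_2\ge1$ such that the right side is at least $N|x|/(4\kappa)$ for $|x|\ge C_2$. This proves the claim in that region.

For $|x|\le C_2$, use $J(x)\ge|x|^2/(2+2|x|)\ge|y|^2/2$ and $b\cdot x=(1+|x|)\,b\cdot y$ in Eq.~\ref{eq:U}. This gives $U(x)\ge N|y|^2/4-CN|b\cdot y|-C$. The term $|x|$ is bounded in this region, so the claim follows. \qed

\section{Details on the examples}\label{app:examples}
Both proofs use the inequality
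\begin{equation}\label{eq:gamma}
\|x\|_G\ge\Big\|\sum_lx_lu_l^*K_l\Big\|_F\Big/\|K_*\| ,
\end{equation}
which remains valid when we restrict to the range of $K_*$. Let $S=XX^\top/N_0$. In both models $\|S\|\le C$ with probability tending to one. We drop the common factor $\sigma_w^2/L$ from the kernels.

\subsection{BPB-GCN: proof of Proposition~\ref{prop:gcn}}
Let $A_l$ consist of the rows of $A^l$ at the training nodes, and let $E_l=A_lA_l^\top$. Then $\|A_l\|\le1$ and $K_l=A_lSA_l^\top$, so $\|K_*\|\le C$.

Condition on the graph and the training set. For a fixed matrix $O$ with $\|O\|\le1$, the variable $\Tr(OX_0X_0^\top)/N_0$ has mean $\Tr O$ and variance at most $2n/N_0$. The signal $X_1$ changes $S$ by a matrix of rank at most two and bounded norm. Taking $O=A_l^\top E_kA_l$ gives
\begin{equation}\label{eq:EK}
\Tr(E_kK_l)=\Tr(E_kE_l)+O_{\mathbb P}(1).
\end{equation}

Now count the connected components that are paths on $2L$ nodes, lie in the first block, and are contained in the training set. There are $\Theta(n^{2L})$ candidate paths, and each is a component with the same probability $\Theta(n^{1-2L})$. Distinct overlapping candidates exclude each other. For disjoint candidates, the joint probability is $1+O(1/n)$ times the product. By Chebyshev's inequality there are at least $cn$ such components, with probability tending to one.

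On each of them, $A$ is the same irreducible symmetric tridiagonal matrix $A_\circ$, and $E_l$ has the diagonal block $A_\circ^{2l}$. Such a matrix has $2L$ distinct eigenvalues, so $A_\circ^2$ has at least $L$. Hence $I,A_\circ^2,\dots,A_\circ^{2L-2}$ are linearly independent, and
\[
cn|x|^2\le\Big\|\sum_lx_lE_l\Big\|_F^2\le Ln|x|^2\qquad\text{for all }x\in\R^L .
\]
By Eq.~\ref{eq:EK}, the Frobenius inner product of $\sum_lx_lE_l$ and $\sum_lx_lK_l$ is then at least $cn|x|^2/2$. The Cauchy--Schwarz inequality gives $\|\sum_lx_lK_l\|_F\ge c\sqrt n\,|x|$, and Eq.~\ref{eq:gamma} gives $\gamma\ge cP$. \qed

\subsection{Residual-MLP: proof of Proposition~\ref{prop:mlp}}
We use standard facts about Gaussian sample covariance matrices. In probability, $\Tr S/P\to1$ and $\Tr S^2/P\to1+\varrho$. With probability tending to one, $\max_{j,k}|S_{jk}-\delta_{jk}|\le C\sqrt{(\log P)/P}$, and $S\succeq cI$ if $\varrho<1$.

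Let $h\sim\cN(0,S)$, and let $S'$ be the covariance matrix of $(|h_j|)_{j\le P}$. We have $\mathrm{ReLU}(t)=(t+|t|)/2$, and odd functions of $h$ are uncorrelated with even ones. So $K_0=S$ and $K_1=(S+S')/4$. Let $\Omega$ be the correlation matrix of $h$. The Hermite expansion of $|t|$ gives
\[
S'_{jk}=\sqrt{S_{jj}S_{kk}}\sum_{d=2,4,6,\dots}\eta_d^2\,\Omega_{jk}^d,\qquad\sum_d\eta_d^2=1-\frac2\pi .
\]
Here $\eta_4\neq0$, since $\E[|t|(t^4-6t^2+3)]=-\sqrt{2/\pi}$ for a standard Gaussian $t$.

Every entrywise power of $\Omega$ is positive semidefinite. The fourth power has off-diagonal row sums $O((\log P)^2/P)$, so it is at least $I/2$. Thus $S'\succeq cI$. The Gaussian Poincar\'e inequality gives $S'\preceq\|S\|I$. It follows that $cI\preceq K_*-TI\preceq CI$.

The maps $\phi_l$ are $C$-Lipschitz and $|m_l|\le C\sqrt P$. So $\kappa=O(1)$ in (A1) and $\ell=O(\log P)$. The claims about (A2) follow from $K_*\preceq CI$ and, for $\varrho<1$, from $S\succeq cI$.

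Finally, the expansion gives $\|S'-(1-2/\pi)I\|_F^2=O((\log P)^2)$. The Gram matrix of $I$ and $S$, divided by $P$, converges to $\left(\begin{smallmatrix}1&1\\1&1+\varrho\end{smallmatrix}\right)$, which is positive definite. Hence $\|x_0K_0+x_1K_1\|_F^2\ge cP|x|^2$ for all $x$, and Eq.~\ref{eq:gamma} gives $\gamma\ge cP$. \qed

\end{document}
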